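# Lower Bounds for Nearly Complementary Paths

Claude

*Autonomous unpublished manuscript*

## 1. FORMULATION

The *fundamental problem* of Cottle and Dantzig [5], now called the linear complementarity problem, asks for $p$-vectors $w,z$ with

$$w=q+Mz,\qquad w\ge 0,\quad z\ge 0, \tag{1}$$

$$z_iw_i=0,\qquad i=1,\dots,p. \tag{2}$$

Let $Z$ be the polyhedron of all $z$ satisfying (1), and let $e$ be the vector of ones. When $M>0$ entrywise, Theorem 2 of [5] obtains a solution by Lemke's technique [11]. It starts on a coordinate axis and follows edges of $Z$ along which at most one of the conditions (2) is violated. Such a path can be exponentially long. We ask how many conditions a method must be free to violate before a short path is guaranteed to exist.

The *defect* of a point of $Z$ is the number of indices at which (2) fails. A *$k$-path* is a polygonal path in $Z$ all of whose points have defect at most $k$. Its segments need not be edges, the violated indices may change along it, and it may be chosen with knowledge of the solutions. A point is *sparse* if fewer than $p/2$ of its components are positive. For $p>2$, the starting points just mentioned are sparse.

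There is an absolute constant $c>0$ for which the following hold for all sufficiently large even $p$, with $q=-e$.

**THEOREM 1.** *There is a matrix $M>0$ of order $p$ such that every $cp$-path from a sparse point to a solution has at least $2^{cp/\log p}$ segments.*

**THEOREM 2.** *There is a matrix $M>0$ of order $p$ such that every $(cp/\log p)$-path from a sparse point to a solution has at least $2^{cp}$ segments.*

The matrices are rational, with encoding length polynomial in $p$. Being positive, they also satisfy the hypotheses of Theorems 5 and 7 of [5]. At the end of Section 3 the bounds are transferred to bimatrix games and to Lemke's system with artificial column $e$.

*Remarks.* (a) The exponent in Theorem 2 is optimal up to a constant factor. The path of [5] lies in a union of $2^{p-1}$ faces of defect at most 1, so some 1-path has at most that many segments.

(b) The defect in Theorem 1 is optimal up to a constant factor. At most $p+1$ variables are positive on an edge of $Z$, so for even $p$ every edge path is a $(p/2)$-path. By Todd's form of the Kalai–Kleitman bound [20], any two vertices of $Z$ are joined by at most $p^{\log_2p}$ edges.

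(c) We do not obtain defect $cp$ and length $2^{cp}$ simultaneously, and our $c$ is very small. Nothing is claimed about matrices with positive principal minors, or about methods that let variables become negative.

*Earlier work*

Murty [14] gave exponential examples for complementary pivoting. The closest results to ours are those of Morris [13], whose almost complementary paths are exponentially long for every choice of the violated index, and of Savani and von Stengel [18], who proved the same for bimatrix games. Goldberg, Papadimitriou, and Savani [6] showed that finding the end of any Lemke–Howson path is PSPACE-complete. In all three, one fixed index is violated, and its choice determines the path. We know of no earlier lower bound for paths that may violate many conditions at once.

Systems with many violated constraints have been studied from other directions. They occur in the recent PCP theorem for PPAD [15], in reconfiguration problems [7, 10], and in adversarial fault tolerance [2]. None of these results is used here, and our bounds need no complexity assumption.

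Three ideas are borrowed. Representing a gate by a pair of strategies is standard in equilibrium computation [4]. Letting a violated condition act as a homotopy parameter comes from [6]. Forcing a long path through a cube goes back to Hirsch, Papadimitriou, and Vavasis [8], and routing it through the words of a code to Rubinstein [17]. The coding tools are credited in Section 3.

*Networks as fundamental problems*

A *network* of size $n$ consists of rational affine forms $\ell_1,\dots,\ell_n$ in a *state* $(y,t)\in[0,1]^n\times[0,1]$. We call $y_g$ the value of *gate* $g$. The gate *fails* if $\ell_g\ge1$ and $y_g\ne1$, or if $\ell_g\le-1$ and $y_g\neq 0$. A *$k$-state* is a state at which at most $k$ gates fail.

Let $f$ be an affine form and let $\alpha<\beta$. By rescaling, we can make a gate which, unless it fails, is 0 when $f\le\alpha$ and 1 when $f\ge\beta$. We say that it *separates $f\le\alpha$ from $f\ge\beta$*. In particular, gates can perform Boolean operations.

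A form $f(y)$ is *forced to alternate $L$ times with tolerance $k$* if every continuous path of $k$-states from $t=1$ to $t\le 1/10$ contains $L+1$ successive points at which $f$ is alternately $\ge1$ and $\le-1$, beginning with either sign.

**THEOREM 3.** *Suppose that in a network of size $n$ a form $f$ is forced to alternate $L$ times with tolerance $k$. Then there is a matrix $M>0$ of order $2n$ such that, for $q=-e$, every $k$-path from a sparse point to a solution has at least $L$ segments.*

*Proof.* Let the integer $\Gamma\ge1$ bound the sum of the absolute values of the coefficients, constant included, of $f$ and of each $\ell_g$. Put $\kappa=1/(2n\Gamma)$ and $\eta=\kappa/(22n\Gamma)$. Introduce variables $z_{g0},z_{g1}$ for each gate, and write

$$s_g=z_{g0}+z_{g1},\qquad \tau=\sum_g s_g-n,\qquad t=\tau/\kappa,\qquad \hat y_g=z_{g1}.$$

Define

$$w_{g0}=s_g-1+\tau+\eta\,\ell_g(\hat y,t),\qquad w_{g1}=s_g-1+\tau-\eta\,\ell_g(\hat y,t). \tag{3}$$

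As a function of $z$, the term $\eta\ell_g$ has all its coefficients, and its constant, at most $1/22$ in absolute value. Thus (3) has positive coefficients and negative constants. Positive row scaling brings it to the form $w=-e+Mz$ without changing $Z$ or any defect. We keep the scale of (3) during the proof.

On $Z$, adding the two equations gives $s_g\ge1-\tau$. Summing over all gates, and then over all but one, we obtain

$$\tau\ge0,\qquad 1-\tau\le s_g\le 1+n\tau. \tag{4}$$

At a sparse point some $s_g$ vanishes, so $\tau\ge1$ and $t>1$.

Next consider a solution or, more generally, a point of $Z$ at which

$$\text{every positive component of } z \text{ has complement at most } \eta. \tag{5}$$

Then $s_g-1\le\eta(1+|\ell_g(\hat y,t)|)$, whether or not $s_g=0$. By (4), each $\hat y_g\le1+t$, so $|\ell_g(\hat y,t)|\le\Gamma(1+t)$. Summing gives $\tau\le\kappa(1+t)/11$, that is, $t\le1/10$.

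Take the part of the given $k$-path after its last point with $t=1$. On that part $|s_g-1|\le n\kappa\le1/2$. Hence $y_g=z_{g1}/s_g$ defines a continuous path of states, with $|y_g-\hat y_g|\le n\kappa$. Replacing $y$ by $\hat y$ changes $f$ and each $\ell_g$ by at most $1/2$.

If $\ell_g(y,t)\ge1$, then $w_{g0}>w_{g1}\ge0$, so either $y_g=1$ or $z_{g0}w_{g0}>0$. The case $\ell_g\le-1$ is symmetric. Each failing gate therefore accounts for a violated pair of its own, and the states are $k$-states. It follows that $f(\hat y)$ changes sign at least $L$ times. Being affine in $z$, it is monotone on each segment, so there are at least $L$ segments. ∎

## 2. A NETWORK THAT MUST COUNT

We now construct a network in which $t$ cannot become small until a counter has run through its values. The counter is specified here and built in Section 3.

Let $I$ be a finite set partitioned into *blocks*. For $v\in\mathbb R^I$, let $\|v\|$ be the sum, over the blocks, of the largest $|v_h|$ in the block. For *words* $x,x'\in\{0,1\}^I$, the norm $\|x-x'\|$ counts the blocks in which they differ. A *module* is a set of gates whose forms depend on those gates and on an input $Y\in[0,1]^I$. It has a separate output gate for each $h\in I$.

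A *counter* of length $L$, size $S$, and integer tolerance $k\ge1$ consists of words $x^0,\dots,x^L$, a rational $r\ge10k$, and a module of at most $S$ gates for each $d\in\{-1,0,1\}$, subject to two conditions.

(i) $\|x^a-x^0\|\ge3r$ for $1\le a\le L$.

(ii) Suppose that $a$ and $a+d$ lie in $\{0,\dots,L\}$, that $\|Y-x^a\|\le r$, and that at most $k$ gates of module $d$ fail. Then its output coincides with $x^{a+d}$ on all but at most $r/10$ blocks.

*Signals*

A bounded number of real quantities can be protected by repetition.

**LEMMA 1.** *Let $F:[-2,2]^4\to[-2,2]$ be continuous and let $\varepsilon>0$. With $O_{F,\varepsilon}(k)$ new gates one can provide an affine form $\varphi$ in those gates, with values in $[-2,2]$, such that $|\varphi-F(\sigma)|\le\varepsilon$ at every $k$-state. Here $\sigma$ is any prescribed quadruple of affine forms with values in $[-2,2]$, and it may include $\varphi$ itself.*

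*Proof.* Every polynomial is a linear combination of powers of linear forms. Hence $F$ is within $\varepsilon/4$ of a finite sum of terms $P(v)$, where $P$ is a rational polynomial and $v$ is a rational linear form in $\sigma$. For a fine grid $v_0<v_1<\cdots$ covering the range of $v$, the term $P(v)$ is uniformly close to

$$P(v_0)+\sum_{j\ge 1}\bigl(P(v_j)-P(v_{j-1})\bigr)\gamma_j,$$

provided $\gamma_j\in[0,1]$ equals 0 for $v\le v_{j-1}$ and 1 for $v\ge v_j$. The mean of $R$ identical gates supplies such a $\gamma_j$ to within $k/R$. Taking $R/k$ to be a large constant, we obtain an affine form $f$ with $|f-F(\sigma)|\le\varepsilon/2$ at every $k$-state.

Add $R$ more gates, and define $\varphi$ as four times their mean, minus 2. Let each separate $f-\varphi\le-\varepsilon/2$ from $f-\varphi\ge\varepsilon/2$. If $\varphi<F(\sigma)-\varepsilon$, all but $k$ of them equal 1, so $\varphi\ge2-4k/R\ge2-\varepsilon$, a contradiction. The other side is symmetric. ∎

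We call such a form a *signal*. A function prescribed only on a closed subset of the cube is first extended continuously, with the same bounds.

*The construction*

Put $\varepsilon=1/20$, $\rho=\max(0,10t-9)$, and $\omega(\theta)=\exp(2\pi\mathrm i\theta/3)$. Let $\langle\theta\rangle$ be the distance from $\theta$ to the nearest multiple of 3. The network has four parts.

*Registers.* There are three registers $Y_0,Y_1,Y_2$, each with one gate for every $h\in I$. Their subscripts are read modulo 3. Each register is the input to its own copy of the three modules.

*Detector.* For each block, one gate separates $\sum_h|Y_{0,h}-x^0_h|\le0$ from $\sum_h|Y_{0,h}-x^0_h|\ge1$. The sum runs over the block and is affine on the cube of states. Let $H$ be the sum of these gates. A further $3k$ gates separate $-H\le-2r$ from $-H\le -r$ reversed, that is, they are 0 when $H\ge2r$ and 1 when $H\le r$. Let $\nu$ be their mean, and let $\mu$ be $3\nu-1$ truncated to $[0,1]$. At a $k$-state, $\mu=1$ if $H\le r$, and $\mu=0$ if $H\ge2r$.

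*Clock.* Two signals form a complex number $\varphi=\varphi_1+\mathrm i\varphi_2$. When $\varphi\ne0$, write $\varphi=|\varphi|\omega(\theta)$, which defines the *phase* $\theta$ modulo 3. Apply Lemma 1 with $\sigma=(\varphi_1,\varphi_2,t,\nu)$ so that, at every $k$-state with $|\varphi|\ge1/4$ or $t=1$,

$$\bigl|\varphi-(1-\rho)(1+\mathrm i\Delta)\,\omega(\theta)-\rho\,\omega(\tfrac12)\bigr|\le\varepsilon,\qquad \Delta=\tfrac12-t+\mu\max(0,1-\langle\theta\rangle). \tag{6}$$

The term containing $1-\rho$ is taken as zero when $t=1$. The function approximated is continuous on this closed set and has modulus less than 2.

Provide also a signal $\hat\rho$ within $\varepsilon$ of $\rho$, and signals $E_0,E_1,E_2\le1+\varepsilon$ such that, for $|\varphi|\ge1/4$,

$$E_j\ge1-\varepsilon\ \text{ if }\langle\theta-j\rangle\le\tfrac12,\qquad E_j\le\varepsilon\ \text{ if }\langle\theta-j\rangle\ge\tfrac34. \tag{7}$$

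*Connections.* Fix $j\in\{0,1,2\}$ and $h\in I$. For each $d$, let $P_d$ be output $h$ of module $d$ attached to $Y_{j-d}$. Let a gate $Q_d$ separate $P_d+E_{j-d}\le1+\varepsilon$ from $P_d+E_{j-d}\ge2-\varepsilon$. The register gate $Y_{j,h}$ separates $U\le1/5$ from $U\ge4/5$, where

$$U=Q_{-1}+Q_0+Q_1+4(2x^j_h-1)\hat\rho. \tag{8}$$

Thus the clock selects a register, which refreshes itself and writes its predecessor and successor into the other two. The last term of (8) resets the registers when $t=1$.

*Validity of the construction*

**THEOREM 4.** *A counter of length $L\ge16$, size $S$, and tolerance $k$ yields a network of size $O(S+k)$ in which $3\varphi_1$ is forced to alternate at least $L/2$ times with tolerance $k$.*

*Proof.* The size is clear from the construction. For a state and a real representative $\theta$ of its phase, consider the *weak conditions*

$$\begin{gathered}|\varphi|\ge\tfrac14,\qquad \theta>0,\qquad (\theta<1\ \text{ or }\ t<\tfrac9{10}),\\ \|Y_a-x^a\|\le r\ \text{ for all integers } a \text{ with } |\theta-a|\le\tfrac34,\end{gathered} \tag{9}$$

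and the *strong conditions*

$$\begin{gathered}|\varphi|\ge\tfrac25,\qquad \theta\ge\tfrac25,\qquad t\ge\tfrac25,\qquad(\theta\le\tfrac9{10}\ \text{ or }\ t\le\tfrac45),\\ \|Y_b-x^b\|\le r/2\ \text{ for all integers } b \text{ with } |\theta-b|<1.\end{gathered} \tag{10}$$

We claim that (9) implies (10) at every $k$-state with $\theta\le L-1$.

Fix an integer $b$ with $|\theta-b|<1$, so that $0\le b\le L$. By (7), a register whose signal $E_j$ exceeds $\varepsilon$ is $Y_a$ for an integer $a$ with $|\theta-a|<3/4$. There are at most two such $a$, and one of them has $E_a\ge1-\varepsilon$. Each has $|b-a|\le1$. By (9) and (ii), its module $b-a$ outputs $x^b$ on all but $r/10$ blocks.

Discard these exceptional blocks, and those in which a gate $Q_d$ or a gate of $Y_b$ fails. At most $3r/10$ blocks are discarded. At any remaining position $h$, the sum $Q_{-1}+Q_0+Q_1$ is 0 if $x^b_h=0$ and at least 1 if $x^b_h=1$.

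If $\rho=0$, the last term of (8) has absolute value at most $1/5$. If $\rho>0$, then $\theta<1$ by (9), so $b\in\{0,1\}$. That term then refers to $x^b$ itself, and moves $U$ by at most $1/5$ in the wrong direction. In both cases $Y_{b,h}=x^b_h$. This proves the last line of (10).

If $b=0$, it follows that $H\le3r/10+k\le r$. If $b$ is a positive multiple of 3, then (i) gives $H\ge3r-3r/10-k\ge2r$. Since $\mu$ enters (6) only when $\langle\theta\rangle<1$, we conclude that

$$\Delta=\tfrac12-t+\max(0,1-\theta).$$

Multiply (6) by $\omega(-\theta)$ and put $\psi=2\pi(\frac12-\theta)/3$. The real and imaginary parts give

$$|\varphi|\ge1-\rho+\rho\cos\psi-\varepsilon,\qquad |(1-\rho)\Delta+\rho\sin\psi|\le\varepsilon. \tag{11}$$

Suppose first that $\rho=0$, so that $t\le0.9$. Then $|\varphi|\ge0.95$ and $|\Delta|\le0.05$. The latter gives $t\ge0.45$ and $\theta\ge0.55$. It also gives $t\le0.65$ if $\theta>0.9$.

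Suppose next that $\rho>0$. Then $t>0.9$ and $0<\theta<1$, so $|\psi|<\pi/3$ and $|\varphi|\ge0.45$. Moreover $0.5-\theta\le\Delta\le0.6-\theta$. If $\theta<0.4$, both $\Delta$ and $\sin\psi$ exceed $0.1$. If $\theta>0.9$, both are below $-0.1$. Either case contradicts (11), so $0.4\le\theta\le0.9$. The claim is proved.

Now take a continuous path of $k$-states from $t=1$ to $t\le1/10$. At its start, (6) gives $|\varphi|\ge0.95$ and lets us choose $|\theta-\frac12|<0.03$. By (8), the registers $Y_0,Y_1$ equal $x^0,x^1$ except at failing gates. Thus (10) holds initially.

Continue $\theta$ continuously along the path. Conditions (10) are closed. If they hold at a point, then (9) holds at all nearby points. By the claim, (10) therefore persists until $\theta$ first reaches $L-1$. This must happen, because the end of the path violates $t\ge2/5$.

On the way, $\theta$ passes through the values $3j/2$ for $1\le j\le2(L-1)/3$. There $\varphi_1=(-1)^j|\varphi|$ and $|\varphi|\ge2/5$. This gives at least $2(L-1)/3-2\ge L/2$ alternations. ∎

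## 3. TWO COUNTERS

Repeating each gate of an ordinary counter $k$ times would allow only about $S/k$ bits. The counters below store far more, because all their bits share the same protection.

*Decoding with failing gates*

The first lemma is a well-known form of Kashin's theorem. Vector norms with subscripts are the usual $\ell_1$ and $\ell_2$ norms, and juxtaposition of vectors denotes the scalar product.

**LEMMA 2.** *There are an integer $C$ and a rational $\delta>0$ such that for $n\ge Cm$ some $n\times m$ matrix $A$ with entries $\pm1$ satisfies*

$$\|Av\|_1\ge\frac n{32}\|v\|_2,\qquad \sum_{i\in K}|(Av)_i|\le\tfrac14\|Av\|_1 \tag{12}$$

*for all $v$ and all sets $K$ of at most $\delta n$ rows.*

*Proof.* Choose the signs independently and uniformly. For an absolute integer constant $C_1$, the operator norm of $A$ is at most $C_1\sqrt n$ with probability at least $1/2$ [21, Theorem 4.4.5].

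For a fixed unit vector $v$, each $(Av)_i$ has second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, $|(Av)_i|\ge1/2$ with probability at least $3/16$. By Hoeffding's inequality, $\|Av\|_1\ge n/16$ except with probability $\exp(-n/128)$.

The unit sphere has a net of radius $1/(32C_1)$ with at most $(1+64C_1)^m$ points. For large $C$, some $A$ satisfies the norm bound and the last inequality on the whole net. This gives the first part of (12). The second follows from the Cauchy–Schwarz inequality, with $\delta=(128C_1)^{-2}$. ∎

In particular, $Av$ has more than $\delta n$ nonzero components whenever $v\ne0$. Such matrices permit the correction of sparse errors by $\ell_1$ minimization [3]. We impose a regularized form of the optimality conditions for that minimization by means of gates. The resulting decoder is as accurate as we please even when a constant fraction of its own gates fail.

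**LEMMA 3.** *Let $A$ satisfy (12), let $\beta_1,\dots,\beta_n$ be affine forms, and let $\Lambda>0$ be rational. Introduce $n$ gates with values $y_i$, and define*

$$\xi=\Lambda A^T(2y-e),\qquad \ell_i=\Lambda\bigl(\beta_i-(A\xi)_i\bigr).$$

*Suppose that, for some $u$ and all $i$ outside a set $K$ with $|K|\le\delta n$, we have $\beta_i=(Au)_i$ and gate $i$ does not fail. Then*

$$\|\xi-u\|_2\le\bigl(128+16\|u\|_2^2\bigr)/\Lambda .$$

*Proof.* Put $v=u-\xi$ and $h=2y-e$. For $i\notin K$ we have $\ell_i=\Lambda(Av)_i$, so $h_i(Av)_i\ge|(Av)_i|-2/\Lambda$. For $i\in K$ we have $h_i(Av)_i\ge-|(Av)_i|$. Therefore

$$\tfrac12\|Av\|_1-\frac{2n}{\Lambda}\le hAv=\frac{\xi(u-\xi)}{\Lambda}\le\frac{\|u\|_2^2}{4\Lambda}.$$

The first part of (12) completes the proof. ∎

*A positional counter*

**THEOREM 5.** *For every large $m$ there is a counter of length $m^m-1$, size $O(m\log m)$, and tolerance $\Omega(m)$.*

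*Proof.* Take $A$ from Lemma 2 with $n=Cm$, and put $r=\delta n/5$ and $k=\lfloor r/10\rfloor$. Let $u^a$ list the $m$ digits of $a$ in base $m$, least significant first. Let $b$ be least with $2^b>2m^2$. The word $x^a$ has $n$ blocks, the $i$th being the $b$-bit expansion of $(Au^a)_i+m^2$. Distinct words differ in more than $\delta n$ blocks, which gives (i).

Each module begins with one gate per input component, separating values $\le1/4$ from values $\ge3/4$. Let $\beta_i$ be the number written by these gates in block $i$, minus $m^2$. Attach the decoder of Lemma 3.

Under the hypothesis of (ii), at most $4r$ input blocks contain an error exceeding $1/4$. So Lemma 3 applies with $u=u^a$ and $|K|\le4r+k\le\delta n$. Choose $\Lambda=m^{O(m)}$ so that $\|\xi-u^a\|_2\le m^{-m-1}/4$. Each affine function of $u^a$ used below is then available, through $\xi$, to within $1/4$.

Put $v_l=m-1-u^a_l$ if $d=1$, and $v_l=u^a_l$ if $d=-1$. In either case $u^{a+d}-u^a$ depends only on the least $j$ with $v_j\ne0$. Hence

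$$(Au^{a+d})_i+m^2=(Au^a)_i+c_{ij}$$

for a fixed table of integers $c_{ij}\in[0,2m^2]$. Fix $i$ and a binary position. Let $\chi_l$ be $1$ or $-1$ according as that bit of $c_{il}$ is 1 or 0. The integer

$$\sum_{l=1}^m\chi_l\,m^{m-l}v_l$$

is nonzero and has the sign of $\chi_j$, since its terms after the $j$th total at most $m^{m-j}-1$ in absolute value. A single gate therefore obtains this bit of $c_{ij}$ from $\xi$, and $b$ gates obtain $c_{ij}$. For $d=0$, use the constant $m^2$ in place of $c_{ij}$.

The form $(A\xi)_i+c_{ij}$ is within $1/4$ of the integer to be written in block $i$. Another $b$ gates extract its bits from the top down. The gate for bit $l$ subtracts the contribution of the higher bits, and separates values $\le2^l-3/4$ from values $\ge2^l-1/4$.

The gates after the decoder are private to their blocks. Thus at most $k\le r/10$ output blocks are wrong, which gives (ii). Each module has $O(nb)$ gates. ∎

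*A counter with linear tolerance*

In Theorem 5 one failure can spoil a block of order $\log m$ bits. To avoid this loss we use binary expander codes with a cyclic symmetry, as constructed by Panteleev and Kalachev [16] from the random lifts of Agarwal, Chandrasekaran, Kolla, and Madan [1]. We include a proof of the weak form of the lifting theorem that is needed.

**LEMMA 4.** *For every $\lambda>0$ there are arbitrarily large $D$ with the following property. For each $N\ge2$ there is a $D$-regular bipartite multigraph with $V=\Theta(N\log N)$ vertices on each side. It has a side-preserving automorphism $\sigma$ whose vertex orbits and edge orbits all have size $N$. The number of edges between any left set $R$ and right set $T$ is at most*

$$D|R||T|/V+\lambda D\sqrt{|R||T|}. \tag{13}$$

*Proof.* Let $B$ be the least square not below $\log_2N$. There is an 8-regular multigraph on $B$ vertices whose nontrivial eigenvalues have modulus at most $5\sqrt2$ [9, Theorem 8.2]. Take a fixed power of its adjacency matrix and multiply by an integer. This gives the biadjacency matrix $W$ of a $D$-regular bipartite multigraph such that $W-(D/B)J$ has operator norm at most $\lambda D/5$. Here $J$ is the matrix of ones, and $D$ is arbitrarily large and independent of $N$.

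Give each edge $(\alpha,\beta)$ an independent uniform shift $s\in\mathbb Z_N$. Replace it by the $N$ edges from $(\alpha,j)$ to $(\beta,j+s)$, and let $\sigma$ add 1 to $j$. The Fourier transform splits the new biadjacency matrix into blocks $W_\chi$, one for each character $\chi$ of $\mathbb Z_N$, in which an edge has weight $\chi(s)$. The trivial character gives $W$. For (13), it suffices to show that every other block has norm at most $\lambda D$.

Put $K=5/\lambda$ and $\gamma=\lambda/(20K^2)$. For $f,g\in\{\pm1\}^B$ and nontrivial $\chi$, the number $fW_\chi g$ is a sum of $DB$ independent terms of mean 0 and modulus 1. By Hoeffding's inequality, its modulus exceeds $\gamma DB$ with probability at most $4\exp(-\gamma^2DB/4)$. There are at most $8^B$ triples $(f,g,\chi)$. For large $D$, we may thus fix shifts for which this never happens.

Split complex unit vectors as $u=u'+u''$ and $v=v'+v''$, where $u',v'$ keep the entries of modulus above $K/\sqrt B$. Then $\|u'\|_1\le\sqrt B/K$, so

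$$|u'W_\chi v|\le|u'|\,W\,|v|\le\lambda D/5+D/K=2\lambda D/5.$$

The same bound holds for $u''W_\chi v'$. Separating real and imaginary parts and using bilinearity gives $|u''W_\chi v''|\le4(K^2/B)\gamma DB=\lambda D/5$. The three bounds add up to $\lambda D$. ∎

**THEOREM 6.** *For every large power $N$ of 3 there is a counter of length at least $2^{2N/3}$, size $O(N\log N)$, and tolerance $\Omega(N\log N)$.*

*Proof.* Put $\delta_0=1/25$. Choose $\lambda<\delta_0/2$ so small that $\zeta=(6\lambda/\delta_0)^2$ satisfies $3\zeta/\delta_0\le1/1000$. Take $D$ from Lemma 4 so large that there is a binary linear code $\mathcal C_0$ of length $D$, dimension at least $3D/4$, and distance at least $\delta_0D$. The Gilbert–Varshamov bound provides one.

*The code.* The graph of Lemma 4 has $n=DV$ edges. Order the edges at each vertex compatibly with $\sigma$. Let $\mathcal C\subseteq\mathbb F_2^n$ consist of the edge labelings that restrict to a word of $\mathcal C_0$ at every vertex. It is invariant under $\sigma$ and has dimension at least $n/2$.

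If the support of a nonzero word meets the vertex sets $R$ and $T$, its size is at least $\delta_0D\sqrt{|R||T|}$. Comparison with (13) gives $\sqrt{|R||T|}\ge(\delta_0-\lambda)V$. So $\mathcal C$ has distance at least $\delta_0^2n/2$.

The vectors fixed by $\sigma^{N/3}$ form a space of dimension $n/3$. Hence $(\sigma^{N/3}-1)\mathcal C$ contains a nonzero word $X_0$, and this word is annihilated by $\Phi(\sigma)=\sigma^{2N/3}+\sigma^{N/3}+1$. The cyclotomic polynomial $\Phi$ is irreducible over $\mathbb F_2$, because 2 is a primitive root modulo every power of 3. Thus $\mathbb F_2[\sigma]X_0$ is a one-dimensional space over a field of order $2^{2N/3}$. Let $\alpha$ generate the multiplicative group of that field, and write

$$\alpha+\alpha^{-1}=\sum_{j=0}^{N-1}g_j\sigma^j,\qquad g_j\in\mathbb F_2 .$$

*The words.* Define a permutation of $\{0,\dots,N-1\}\times\mathcal C\times\mathcal C$ by

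$$\begin{aligned}(j,X,X')&\mapsto(j+1,\ \sigma X,\ X'+g_jX)\qquad(j<N-1),\\ (N-1,X,X')&\mapsto(0,\ X'+g_{N-1}X,\ \sigma X).\end{aligned} \tag{14}$$

In $N$ steps it takes $(0,X,X')$ to $(0,X'+\sum_j g_j\sigma^jX,X)$. In $lN$ steps it therefore takes $(0,\alpha X_0,X_0)$ to $(0,\alpha^{l+1}X_0,\alpha^lX_0)$. This orbit has $N(2^{2N/3}-1)$ elements, which we number in order from 0 to $L$.

Take an $n\times N$ matrix $A$ from Lemma 2, with columns numbered from 0. If element $a$ of the orbit is $(j,X,X')$, let $x^a$ consist of column $j$ of $A$, with $-1$ written as 0, followed by $X$ and $X'$. The blocks are single bits. Put

$$r=\min(\delta,\delta_0^2)\,n/20,\qquad k=\lfloor r/(1000D)\rfloor .$$

Distinct words are at distance at least $10r$, so (i) holds. For (ii), we build each module in three stages.

*Stage I.* Round the first $n$ inputs as in Theorem 5, convert them affinely to signs, and apply Lemma 3. Since $4r+k\le\delta n$, a choice $\Lambda=O(N)$ puts $\xi$ within $1/(4N)$ of the $j$th unit vector. Any prescribed function of $j$ with values 0 and 1 can now be obtained from $\xi$ by one gate.

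*Stage II.* Correct the inputs representing $X$ and $X'$ by one round of local decoding, following Sipser and Spielman [19] and Zémor [22]. A local decoder has one gate for each word of $\mathcal C_0$. This gate is 1 when the $D$ inputs are within $\ell_1$ distance $\delta_0D/3$ of the word, and 0 when the distance is at least $2\delta_0D/3$. Disjunctions of these gates give the $D$ bits of the recognized word. Place such a decoder at every left vertex, and feed the results to decoders at the right vertices.

Consider $X$. Let $R$ be the set of left vertices at which a gate fails or the input error exceeds $\delta_0D/3$. Then

$$|R|\le 3r/(\delta_0D)+k\le\delta_0V/6,$$

and the left outputs are exact on all edges not meeting $R$. Let $T$ be the set of right vertices with more than $\delta_0D/3$ edges to $R$. By (13),

$$\delta_0D|T|/3\le\delta_0D|T|/6+\lambda D\sqrt{|R||T|},$$

so $|T|\le\zeta|R|$. A right decoder outside $T$ is exact unless one of its gates fails. The number of inexact outputs is therefore at most

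$$D(|T|+k)\le r/1000+2Dk\le3r/1000 .$$

The same bound holds for $X'$.

*Stage III.* Give every output bit a private circuit of bounded size. The first $n$ output bits are functions of $j$. By (14) and its inverse, each of the other two output bits at an edge position $i$ is a Boolean function of the $i$th bits of $X,X',\sigma^dX,\sigma^dX'$ and of two bits determined by $j$. Each circuit obtains the bits determined by $j$ from $\xi$, using gates of its own.

An output of Stage II is read by at most four circuits. So at most $24r/1000+k\le r/10$ output bits are wrong. The three stages use $O(n)$ gates, and $n=\Theta(N\log N)$. ∎

*Proof of Theorems 1 and 2.* Apply Theorem 4 to a counter from Theorem 6 or Theorem 5, taking $N$ or $m$ as large as possible subject to the network having at most $p/2$ gates. Pad to exactly $p/2$ gates with zero forms, which never fail. In both cases the parameter is of order $p/\log p$.

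Theorem 6 gives tolerance $\Omega(p)$ and length $2^{\Omega(p/\log p)}$. Theorem 5 gives tolerance $\Omega(p/\log p)$ and length $2^{\Omega(p)}$. Theorem 3 now supplies the matrices. Every coefficient introduced has encoding length polynomial in $p$. ∎

*Bimatrix games and the artificial variable*

Let $M$ be one of the matrices just constructed. Let $k$ and $L$ now denote the corresponding defect and number of segments in Theorem 1 or 2. The first consequence uses the imitation games of McLennan and Tourky [12].

**COROLLARY 1.** *For the game with loss matrices $M$ and $2J-\mathrm{Id}$, consider the nonnegative solutions of*

$$u=My-e,\qquad v=(2J-\mathrm{Id})x-e .$$

*Suppose a polygonal path of such solutions starts with $y$ sparse, ends with $xu+yv=0$, and never has more than $k$ of the products $x_iu_i$, $y_jv_j$ nonzero. Then it has at least $L$ segments.*

*Proof.* Since $v\ge0$, we have $x\ne0$, and $v_j=0$ is possible only when $x_j$ is a largest component of $x$. So $y_ju_j>0$ implies $y_jv_j>0$ or $x_ju_j>0$. The projection onto $y$ is therefore a $k$-path from a sparse point to a solution of (1), (2). ∎

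**COROLLARY 2.** *Let $q=-e-\gamma e^1$, where $e^1$ is the first unit vector and $\gamma>0$ is sufficiently small. Consider the nonnegative solutions of $w=q+ez_0+Mz$. Suppose a polygonal path of such solutions starts with $z=0$, ends with $z_0=0$ and $zw=0$, and never has more than $k-1$ of the products $z_iw_i$ nonzero. Then it has at least $L$ segments.*

*Proof.* Initially $z_0>1$. After the last point with $z_0=1$, put $z'=z/(1-z_0)$. This map takes segments to segments, and

$$Mz'-e=(w+\gamma e^1)/(1-z_0)\ge0 .$$

Thus $z'$ is feasible for the data $(-e,M)$ and has defect at most $k$. Near the point with $z_0=1$, the first component of $Mz'$ is arbitrarily large, so $t>1$ in the notation of Theorem 3. At the end of the path, (5) holds if $\gamma$ is small. These are the only properties of the end points used in the proof of Theorem 3. ∎
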